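\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\lit}[1]{\textsf{#1}}

\title{Relaxed Priority Queues against an Adaptive Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed priority queues such as the MultiQueue avoid contention by deleting an element that is only close to the minimum. Their known guarantees in concurrent executions need a scheduler that ignores the coin flips, and a restricted order of insertions.

We give a relaxed priority queue for $p$ threads, built from read, write and compare-and-swap, that needs neither assumption. The adversary sees all memory and all past coin flips, and chooses the operations, the keys, the schedule and the crashes. In an execution of at most $T$ operations, with probability at least $1-\delta$, \emph{every} deletion returns one of the $O(p)$ smallest elements, or reports emptiness when only $O(p)$ remain. With the same probability, the amortized cost of an operation is $O(\log^4(pT/\delta))$, counting both steps and memory stalls. The constants are large, and the result is asymptotic.

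We also prove that the chance of error cannot be removed. Any implementation from single-word primitives that always guarantees rank $k\ge p$ has amortized cost $\Omega(p/\sqrt{k})$ against this adversary. Thus, at polylogarithmic cost and over polynomially many operations, a worst-case relaxation must be nearly quadratic in $p$, while a probabilistic one can be linear.
\end{abstract}

\section{Introduction}

Suppose that $p$ threads share a priority queue, and spread its contents over $n$ smaller queues to avoid a bottleneck. An insertion goes to a random queue. A deletion inspects two random queues and removes the smaller of their minima. This is the MultiQueue~\cite{MQ}. Its quality is measured by the \emph{rank} of a deleted element among all elements present.

Alistarh, Brown, Kopinsky, Li and Nadiradze~\cite{ABKLN} gave the first analysis of this pattern in concurrent executions. For $n=p$, they bound the average expected rank by $O(p\log p\log\log p)$ and the maximum expected rank by $O(p\log^2p)$. They assume an oblivious scheduler, queues that are never empty, and no insertion of a key smaller than one already deleted. To express their result they propose \emph{distributional linearizability}, which replaces the worst-case error bounds of earlier relaxations~\cite{Henzinger} with probabilistic ones.

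Two basic questions remain. Can a scalable priority queue have such a guarantee in the standard adversarial model of shared memory, on arbitrary inputs? And is a probabilistic guarantee inherently stronger than what a worst-case relaxation can offer at the same cost? Three obstacles stand in the way of the first.

\begin{itemize}
\item \emph{Keys can depend on the placement.} The adversary inserts the midpoint of an interval. It continues in the upper half if the key lands in queue~$1$, and in the lower half otherwise. After $N$ insertions, the roughly $N/n$ smallest keys are all in queue~$1$. Deletions must now either have huge rank or all contend for this queue.
\item \emph{Repairs can be postponed.} An adversary that sees the coins can hold back the threads heading for a chosen queue, and release them in the worst order.
\item \emph{Samples can be falsified.} Between the choice of a random queue and its inspection, the adversary may change what the queue contains.
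\end{itemize}

\paragraph{Contribution.} We answer both questions affirmatively, for a strong adaptive adversary and for amortized cost measured in steps and memory stalls.
\begin{itemize}
\item We give a variant of the MultiQueue, the \emph{SpillQueue}. Over $T$ operations, with probability at least $1-\delta$, all its deletions have rank $O(p)$ and its amortized cost is $O(\log^4(pT/\delta))$ (Theorem~\ref{thm:main}). The rank bound does not depend on $T$ or $\delta$. To our knowledge, no earlier priority queue was proved to combine subquadratic rank with polylogarithmic cost in this model.
\item We prove a trade-off between rank, cost and error probability for all implementations from single-word primitives (Theorem~\ref{thm:lower}). Without errors, rank $k\ge p$ costs $\Omega(p/\sqrt k)$. With rank $O(p)$ and error probability polynomially small in $p$, the cost is $\Omega(\log p/\log\log p)$. For polynomial $T$ and $1/\delta$, our cost is therefore optimal up to the exponent of the logarithm.
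\item The same upper bounds hold for relaxed FIFO queues and stacks (Corollary~\ref{cor:fifo}), without the hardware clock that~\cite{ABKLN} uses for FIFO order.
\end{itemize}
In exchange, the SpillQueue is tuned to a horizon $T$ and makes polylogarithmically many accesses per operation. The analysis of~\cite{ABKLN} applies to unbounded executions with a constant number of accesses. Our constants are also far too large for practical use.

\paragraph{Techniques.} The main new ingredient is the \emph{spill}: choose a random queue and a random scale $j$, remove the element whose local rank is $a2^j$ for a fixed $a$, and insert it into a random queue. Fix any key threshold. A queue with $x$ elements below the threshold loses them at a rate proportional to $\log x$. By concavity, it gains them at a rate proportional to at most $\log m$, where $m$ is the average. A queue that exceeds the average by a large constant factor therefore drains. The rule does not mention the threshold, so it balances all thresholds at once, including those the adversary picks in hindsight.

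The drift is only an additive constant between two logarithmic rates, and delayed accesses could overwhelm it. We stamp accesses with an approximate clock, and analyze each queue according to the newest stamp it has seen. The resulting invariant (Lemma~\ref{lem:spread}) says that each unit of excess in a queue is paid for by a thread \emph{currently} held at that queue. The total excess is thus at most $p$. Given this invariant, a deletion can check the rank of a candidate by sampling, and use the clock to check that its sample is fresh.

\section{Related Work}

\paragraph{Relaxed Data Structures.} Random placement in parallel priority queues goes back to Karp and Zhang~\cite{KZ} and Sanders~\cite{Sanders}, who analyze synchronous executions. The sequential MultiQueue has expected rank $O(n)$ when the order of insertions is restricted~\cite{AKLN}, and Walzer and Williams~\cite{WW} determine its limiting rank distribution when only deletions occur. Williams and Sanders~\cite{WS} list a general analysis of the MultiQueue as open. We change the data structure, and do not settle that question for the original one. The SprayList~\cite{Spray} has rank $O(p\log^3p)$ with high probability, under restrictions on the interleaving. Designs with worst-case guarantees, such as the $k$-LSM~\cite{kLSM}, use thread-local buffers, and their rank bound is $p$ times the buffer size. This is quadratic for buffers of size $p$. Theorem~\ref{thm:lower} shows that a nearly quadratic bound is inherent at polylogarithmic cost.

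\paragraph{Randomized Load Balancing.} Los and Sauerwald~\cite{LS} obtain tight bounds for two-choice allocation with adversarial comparisons and with bounded delays. Here delays are unbounded, and there is a load vector for every threshold. For a single threshold and without concurrency, spills form a zero-range process~\cite{Spitzer} with a logarithmic rate function.

\paragraph{Contention.} Stalls were introduced by Dwork, Herlihy and Waarts~\cite{DHW}. Ellen, Hendler and Shavit~\cite{EHS} prove linear worst-case lower bounds for exact counters, stacks and queues, by suspending threads on the words that a reader will visit. Our lower bound starts from their covering idea. It adds amortization against the relaxation, and a random cover that handles algorithms which may err. Bender et al.~\cite{Bender} obtain primitives with logarithmic latency under a roughly synchronous stochastic scheduler.

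\paragraph{Borrowed Tools.} Our clock is a variant of the sampling clock of Aumann and Rabin~\cite{AR}. Comparing stamps with per-object versions comes from TL2~\cite{TL2}, and doing so with an approximate clock from~\cite{ABKLN}. The individual queues are built by the combining technique of~\cite{ADT,Jayanti}, with immutable records as in~\cite{FR}. We prove the properties of these tools that we use.

\section{System Model}

\paragraph{Asynchronous Shared Memory.} There are $p$ threads. A \emph{step} applies one primitive to one shared word, and is followed by local computation, which may include random draws. Our algorithm uses \lit{read}, \lit{write} and compare-and-swap (\lit{CAS}). A word holds a key, a pointer, or an integer of $O(\log(pT/\delta))$ bits. Threads may allocate fresh memory, and we do not consider reclamation. Keys are only compared, and are distinct; ties can be broken by thread identifiers and sequence numbers. Logarithms are in base~$2$.

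\paragraph{The Adaptive Adversary.} The adversary knows the whole execution so far, including all draws. It chooses the thread that moves next, and the operations and keys that threads invoke. It may stop any thread forever. It does not know future draws.

\paragraph{Cost.} A primitive is \emph{nontrivial} if it can change a word. A \lit{CAS} is nontrivial even when it fails. Whenever a nontrivial primitive is applied to a word, every other thread whose next step accesses that word incurs a \emph{stall}. The \emph{cost} of an execution is its number of steps plus its number of stalls.

\paragraph{Relaxed Linearizability.} In the sequential \emph{$k$-relaxed priority queue}, $\lit{Insert}(y)$ adds $y$. A \lit{DeleteMin} either removes and returns a present element $y$, or returns $y=\infty$, meaning ``empty''. In both cases, fewer than $k$ present elements may be smaller than $y$. An execution is \emph{$k$-relaxed} if it is linearizable~\cite{HW} with respect to this specification.

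\begin{definition}
An implementation is a \emph{$(k,t,\delta,T)$-implementation} if, for every adversary that invokes at most $T$ operations, the following holds with probability at least $1-\delta$: the execution is $k$-relaxed, and every prefix in which $I$ operations are invoked has cost at most $tI$.
\end{definition}

When the cost bound holds, every operation of a thread that keeps taking steps completes. The bound is amortized, so an individual operation may be slow.

\section{The SpillQueue Algorithm}

\paragraph{Parameters.} Fix the constants
\[
B=2^{12},\qquad A=2^{11}B,\qquad K=2^{11}AB,\qquad \varepsilon=\frac1{16B},\qquad q=\frac1{AB},
\]
and let $c$ be a sufficiently large constant multiple of $800$. Set
\[
L=\lceil\log(pT/\delta)\rceil+10,\qquad d=cL+1,\qquad \Lambda=cL^2,\qquad a=A\Lambda .
\]
If $p<\Lambda$, we use a single exact queue. Otherwise, set
\[
n=\lceil K^2p/\Lambda\rceil,\qquad \Delta=n\Lambda,\qquad E=\Delta L,\qquad w=E/100 .
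\]
Then $K^2p\le\Delta\le2K^2p$ and $p\le w/8$.

\paragraph{Description.} There are $w$ \emph{clock cells} $C[1],\dots,C[w]$, initially $0$. A cell supports \lit{Read} and $\lit{Raise}(z)$, which replaces its value by the maximum of that value and $z$.

There are also $n$ \emph{queues} $Q[1],\dots,Q[n]$. Each holds a set of elements, initially empty, and a version $V$, initially $0$. A stamp $s$ is \emph{stale} at a queue if $V>s+12$. A queue has four atomic methods. If the requested element does not exist, the method removes nothing and returns $\infty$.
\begin{itemize}
\item $\lit{Put}(y,s)$ returns false if $s$ is stale. Otherwise it adds $y$ and returns true.
\item $\lit{Take}(j,s)$ removes and returns the $a$-th smallest element if $s$ is stale, and the $(a2^j)$-th smallest otherwise. It also sets $V\gets\max(V,s)$.
\item $\lit{Pop}()$ removes and returns the smallest element.
\item $\lit{Peek}()$ returns the $(a/2)$-th smallest element.
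\end{itemize}
Algorithm~\ref{alg} gives the operations. Each occurrence of ``random'' is a fresh uniform draw.

\begin{algorithm}[ht]
\caption{The SpillQueue.}\label{alg}
\begin{algorithmic}
\STATE \textbf{function} $\lit{Now}()$
\STATE \quad \textbf{return} the median of $d$ calls $C[\text{random}].\lit{Read}()$
\STATE \textbf{function} $\lit{Place}(y)$
\STATE \quad \textbf{if} $y\neq\infty$: \textbf{repeat} $s\gets\lit{Now}()$ \textbf{until} $Q[\text{random}].\lit{Put}(y,s)$
\STATE \textbf{function} $\lit{Spill}()$
\STATE \quad $s\gets\lit{Now}()$
\STATE \quad draw a random cell $i$, queue $u$, and scale $j\in\{0,\dots,L-1\}$
\STATE \quad $C[i].\lit{Raise}(s+1)$
\STATE \quad $\lit{Place}(Q[u].\lit{Take}(j,s))$
\STATE \textbf{function} $\lit{Insert}(y)$
\STATE \quad call $\lit{Spill}()$ $KL$ times
\STATE \quad $\lit{Place}(y)$
\STATE \textbf{function} $\lit{DeleteMin}()$
\STATE \quad \textbf{loop}
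\STATE \qquad call $\lit{Spill}()$ $KL$ times
\STATE \qquad $s\gets\lit{Now}()$
\STATE \qquad $y\gets Q[\text{random}].\lit{Pop}()$
\STATE \qquad call $Q[\text{random}].\lit{Peek}()$ $d$ times; $h\gets$ number of results below $y$
\STATE \qquad $s'\gets\lit{Now}()$
\STATE \qquad \textbf{if} $s'\le s+12$ and $h\le\varepsilon d$: \textbf{return} $y$
\STATE \qquad $\lit{Place}(y)$
\end{algorithmic}
\end{algorithm}

An element is never copied, so in no execution is it returned twice. A stopped thread may keep one element out of circulation indefinitely. The rank bound accounts for such elements.

\paragraph{Relation to Load Balancing.} For each threshold, the elements below it are balls and the queues are bins. The two rules for stale stamps both favor the bin being accessed. A late \lit{Put} is refused, so the adversary cannot save up arrivals. A late \lit{Take} uses the lowest scale, so the adversary cannot waste a departure by delaying it.

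\section{Analysis of the SpillQueue}

This section proves our main result.

\begin{theorem}\label{thm:main}
For all $p,T\ge1$ and $0<\delta\le1/2$, the SpillQueue with these parameters is a $(k,t,\delta,T)$-implementation from \lit{read}, \lit{write} and \lit{CAS}, with $k=O(p)$ and $t=O(\log^4(pT/\delta))$. The implied constants are absolute.
\end{theorem}

\subsection{Modeling the Concurrent Process}

An \emph{access} is a call on one queue or cell. It is \emph{issued} when its target is drawn, later \emph{applied} atomically, and finally returns. It is \emph{pending} from issue to application, and \emph{open} from issue to return. A spill is issued together with its \lit{Raise} and its \lit{Take}. Each thread has at most one open access to a queue and one to a cell.

Linearizability of the components is not by itself enough against an adaptive adversary~\cite{GHW}. We use an implementation in which the order of applications never depends on the future.

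\begin{lemma}\label{lem:objects}
Queues and cells have deterministic implementations from \lit{read}, \lit{write} and \lit{CAS} in which each prefix of an execution determines the accesses applied so far and their order. A prefix with $X$ accesses, of which $Y$ pairs are open simultaneously on the same object, costs $O(L(X+Y))$.
\end{lemma}

\begin{proof}
Each object has a balanced binary tree with one leaf per thread. A node is a word that points to an immutable record. A leaf record holds the latest request of its thread. An internal record holds pointers to two records read from the children of its node, so it describes a snapshot of the subtree. The root record also points to balanced search trees, with subtree sizes, that store the object's state and each thread's latest response.

To \emph{refresh} a node, a thread reads it, then reads its children, builds a fresh record, and tries to install it by \lit{CAS}. An access writes its request to its leaf, refreshes each ancestor twice from the bottom up, and reads its response from the root. When building a root record, a thread finds the new requests by comparing the old and new snapshots, descending only where the pointers differ. It executes these requests in thread order, by path copying, in $O(L)$ steps each. They are applied, in that order, if the \lit{CAS} succeeds.

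A refresh reads the children after the node, so snapshots only move forward in time. If both refreshes of a node by an access fail, then the refresh that defeated the second read the node after the first did. Hence, after two refreshes, the node reflects everything that its children held when the access arrived. It follows that each request is applied exactly once, before it returns. It also follows that a record installed by a finished access, or a newer record of that node, has reached the root.

Suppose that an access overlaps $r$ others on its object. By the last observation, the snapshots it compares differ only on $r+1$ leaf-to-root paths, so it takes $O((r+1)L)$ steps. Fresh records are private until they are installed. The access therefore makes $O(L)$ nontrivial steps on words that other threads can reach, and each stalls at most $r$ threads. Summing over accesses gives the bound.
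\end{proof}

If $p<\Lambda$, the single queue has $Y\le pX$, and so has amortized cost $O(L^3)$. From now on, $p\ge\Lambda$. We view an execution as a sequence of issues, applications, calls and returns. A \emph{moment} is a point between two of these events.

\paragraph{Epochs and Bodies.} We divide the execution into \emph{epochs} $0,1,2,\dots$, ending an epoch as soon as $E$ spills have been issued in it. A \emph{round} is an \lit{Insert}, or an iteration of the loop in \lit{DeleteMin}. It consists of $KL$ spills followed by a \emph{body}. A thread issues $KL$ spills between any two of its bodies, so
\begin{equation}\label{eq:bodies}
\text{at most } p+E/(KL)\le 2\Delta/K \text{ bodies intersect an epoch.}
\end{equation}
An element is \emph{live} from the call to \lit{Place} in the body of its \lit{Insert} until a \lit{DeleteMin} returns it. A body changes the live set by at most one element. At most $p$ live elements are outside the queues.

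\paragraph{Actions.} An \emph{attempt} is the part of a deletion body from the start of the first \lit{Now} to the end of the second. It is \emph{stale} if $s'>s+12$. An \emph{action} is an attempt, a \lit{Put} or a \lit{Take}. A \lit{Put} or \lit{Take} action lasts from the start of the \lit{Now} that supplies its stamp until it is applied, and is stale if its stamp is stale then. An action is \emph{born} in the epoch in which it starts. The actions of one thread occupy disjoint intervals.

\subsection{Notation and Background}

A \emph{threshold} $\theta$ is a key or $\infty$. Given $\theta$, an element is \emph{small} if it is less than $\theta$. Let $x_v(\tau)$ be the number of small elements in $Q[v]$ at moment $\tau$. Let $m(\tau)$ be the number of live small elements divided by $n$, and let $m_e$ be its value at the start of epoch $e$. Define
\[
g_e=\lceil\log(1+m_e/a)\rceil,\qquad\text{so that}\qquad m_e+a\le a2^{g_e}<2(m_e+a).
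\]
By~\eqref{eq:bodies}, $m$ changes by at most $2\Lambda/K$ during an epoch. Hence $|g_{e+1}-g_e|\le1$. Also $g_e+10\le L$, because at most $T$ elements are live. Let $P_v(\tau)$ be the number of \lit{Take}s pending at $Q[v]$, so that $\sum_vP_v(\tau)\le p$.

We cut the execution off after $N=c^2L^2T$ accesses, and will show that this limit is not reached. The next lemma contains all the probability theory in the proof. Its last item refers to sets of queues $W$, $Z$ and $U$, defined for each attempt in Section~\ref{sec:end}. For now it matters only that they are determined when the first \lit{Now} of the attempt returns. An attempt is \emph{lucky} if its \lit{Pop} targets $U$, or if $|U|<qn$.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(G1)] For each epoch, queue and integer $0\le J\le L$, at most $(J+1)\Lambda$ spills issued in the epoch target the queue with a scale less than $J$. If the epoch is complete, at least $(J-1)\Lambda$ do.
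\item[(G2)] Consider any of these families of accesses issued in one epoch: the \lit{Pop}s; the \lit{Take}s born in an earlier epoch; or the \lit{Put}s of elements below $\theta$, where $\theta$ is $\infty$ or is live at the start of the epoch. If the family has $F\le2E$ members, at most $F/n+\Lambda$ of them target any one queue.
\item[(G3)] For each $z\ge1$, the first $3w$ issued \lit{Raise}s of value at least $z$, if there are that many, target at least $7w/8$ cells. No \lit{Now} returns $z$ or more before $w/4$ of them are issued.
\item[(G4)] A \lit{Now} that starts when at least $3w/4$ cells hold $z$ or more returns $z$ or more.
\item[(G5)] Among any $r$ consecutively issued queue accesses, at most $2r/n+d$ target one queue. The same holds for cells, with $w$ in place of $n$.
\item[(G6)] In a completed attempt, more than $\varepsilon d$ \lit{Peek}s target $W$ if $|W|\ge2\varepsilon n$, and at most $\varepsilon d$ target $Z$ if $|Z|\le\varepsilon n/2$. For each $r\ge d$, at least $qr/2$ of the first $r$ attempts to issue a \lit{Pop} are lucky.
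\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that draws are assigned to disjoint lists by a rule that decides before each draw is seen. After padding with dummy draws, the lists are independent sequences of independent uniform values. All the families above are selected in this way. In (G2), we index $\theta$ by its rank at the start of the epoch, and take a union bound over the value of $F$.

The counts in (G1) and (G2) are binomial with mean at most $2L\Lambda$. A deviation of $\Lambda$ has probability $e^{-\Omega(\Lambda/L)}$, by Bernstein's inequality.

In (G3), $3w$ draws miss at most $e^{-3}w<w/20$ cells in expectation, and more than $w/8$ with probability $e^{-\Omega(w)}$, by McDiarmid's inequality. For the second claim, fix $z$ and a call to \lit{Now}. If the call returns $z$ or more too early, then most of its $d$ draws lie among the first $w/4$ entries of the list of targets of these \lit{Raise}s. The two lists are independent, so this has probability $e^{-\Omega(d)}$.

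For (G4), take the largest eligible $z$. Cells never decrease, so it suffices that most draws fall in a set of density at least $3/4$ that is fixed when the call starts. This claim, (G5) and (G6) follow from Chernoff bounds, each with failure probability $e^{-\Omega(d)}$. For the last part of (G6), note that each attempt is lucky with probability at least $q$, given the past.

There are $(c2^L)^{O(1)}$ events in total, each of probability $e^{-\Omega(cL)}$, with implied constants independent of $c$. For large $c$, their union has probability at most $2^{-L}\le\delta$.
\end{proof}

The rest of the section assumes (G1)--(G6), and is deterministic.

\subsection{Bounds on the Clock}

Let $M(\tau)$ be the largest value returned by \lit{Now} up to moment $\tau$, initially $0$. Cells never exceed $M+1$, so $M$ grows in unit increments. Let $\mu(\tau)$ be the largest $z$ such that at least $3w/4$ cells hold $z$ or more.

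\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item[(a)] A \lit{Now} that starts at $\tau$ returns at least $\mu(\tau)\ge M(\tau)-11$.
\item[(b)] If $E$ spills are issued between $\tau$ and $\tau'$, then $\mu(\tau')\ge M(\tau)+14$. In particular, if a \lit{Now} returns $s$ in or before epoch $e$, then any \lit{Now} that starts in or after epoch $e+2$ returns more than $s+12$.
\item[(c)] At least $E/400$ spills are issued during any stale action. Hence at most $401p$ stale actions end in one epoch.
\end{enumerate}
\end{lemma}

\begin{proof}
At most $p\le w/8$ \lit{Raise}s are pending. By (G3), therefore, $\mu\ge z$ once $3w$ \lit{Raise}s of value at least $z$ have been issued.

A \lit{Raise} of value at least $z+1$ is issued only when $M\ge z$. By (G3), before $M$ reaches $z+1$, at least $w/4$ of them are issued while $M=z$. For $z\ge1$, apply this to the twelve values $z-1,\dots,z+10$. When $M$ reaches $z+11$, at least $3w$ \lit{Raise}s of value at least $z$ have been issued. Thus $\mu\ge M-11$, and (G4) gives (a).

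Among the next $4w$ spills issued after $\tau$, all but $p$ start their \lit{Now} after $\tau$. Their \lit{Raise}s have value at least $\mu(\tau)+1$. So $\mu$ grows at least once in every $4w$ spills, and by at least $25$ in $E=100w$ spills. Together with (a), this gives (b).

Let a stale action with stamp $s$ start at $\tau$. By its end, some \lit{Now} has returned at least $s+13\ge M(\tau)+2$. The action therefore contains the whole period in which $M=M(\tau)+1$, and at least $w/4=E/400$ spills are issued in that period. Of the stale actions of a thread that end in an epoch, all but the first lie inside the epoch. This gives (c).
\end{proof}

\subsection{Main Argument}

We first bound the rate at which small elements arrive at a queue. It is essential that the coefficient of $g_e$ is exactly $\Lambda$, since this is also its coefficient in the rate of departures.

\begin{lemma}\label{lem:traffic}
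For every threshold, epoch $e$ and queue, at most $(g_e+6)\Lambda$ \lit{Put}s of small elements are issued to the queue in epoch $e$.
\end{lemma}

\begin{proof}
Replace $\theta$ by the least element that is at least $\theta$ and live at the start of the epoch, or by $\infty$ if there is none. This preserves $g=g_e$, and small elements stay small. So we may assume that $\theta$ is one of the thresholds in (G2).

Let $F$ be the number of \lit{Put}s of small elements issued in the epoch. Let $R$ be the number of \lit{Take}s that remove a small element in the epoch. Apart from the first one of each thread, each of these \lit{Put}s is caused by a distinct event in the same epoch: one of the $R$ removals, a call to \lit{Place} by a body, or the failure of a stale \lit{Put}. By~\eqref{eq:bodies} and Lemma~\ref{lem:clock}(c),
\begin{equation}\label{eq:F}
F+p\le R+2\Delta/K+403p\le R+\Delta .
\end{equation}
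Since $R\le E+p$, we have $F\le2E$. Write $\varphi=(F+p)/\Delta$.

Let $X_u$ be the maximum of $x_u$ during the epoch. At most $F+p$ \lit{Put}s of small elements are applied in the epoch, so
\[
\frac1n\sum_uX_u\le m_e+\varphi\Lambda .
\]
Of the $R$ removals, at most $402p$ are stale or were issued in an earlier epoch. Any other removal from $Q[u]$ has a scale $j$ with $a2^j\le X_u$. These scales form an initial segment of length at most $1+\log(1+X_u/a)$. By (G1) and concavity,
\[
R\le402p+\Lambda\sum_u\bigl(2+\log(1+X_u/a)\bigr)\le\Delta\bigl(3+\log(2^g+\varphi/A)\bigr).
\]
With~\eqref{eq:F} and $\log(1+x)\le2x$, this yields
\[
\varphi\le4+g+\frac{2\varphi}{A2^g}.
\]
It follows first that $\varphi\le2(4+g)\le8\cdot2^g$, and then that $\varphi\le g+5$. By (G2), each queue is the target of at most $F/n+\Lambda\le(g+6)\Lambda$ of the \lit{Put}s.
\end{proof}

We can now prove the central invariant.

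\begin{lemma}\label{lem:spread}
For every threshold, queue $v$ and moment $\tau$,
\[
x_v(\tau)\le B\,(m(\tau)+a)+P_v(\tau).
\]
\end{lemma}

\begin{proof}
Let the \emph{local epoch} $\ell$ of $Q[v]$ be the latest birth epoch of any \lit{Take} applied to it, or $0$ if there is none. It never decreases. By Lemma~\ref{lem:clock}(b),
\begin{equation}\label{eq:stale}
\text{a \lit{Put} or \lit{Take} issued in epoch $e$ is stale if applied when }\ell\ge e+2 .
\end{equation}
Call the queue \emph{low} when $x_v<a2^{g_\ell+10}$. It is low initially. Let $\sigma\le\tau$ be the last moment at which it is low, and let $f$ be its local epoch then. Let $e^*$ be the epoch of $\tau$. The epochs $e$ with $f<e<e^*$ are the \emph{middle} epochs; let $r\ge0$ be their number.

\emph{Arrivals.} By~\eqref{eq:stale}, a \lit{Put} accepted between $\sigma$ and $\tau$ was issued in a middle epoch or in one of the \emph{boundary} epochs $f-1,f,e^*$. We omit $f-1$ if $f=0$. By Lemma~\ref{lem:traffic}, each such epoch $e$ contributes at most $(g_e+6)\Lambda$ small elements.

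\emph{Departures.} Fix a middle epoch $e$. Call a \lit{Take} \emph{useful} if it targets $Q[v]$, is both born and issued in epoch $e$, and has scale less than $g_e+10$. At most $p$ \lit{Take}s issued in epoch $e$ were born earlier. By (G1) and (G2), the number of useful \lit{Take}s is at least
\[
(g_e+9)\Lambda-(p/n+\Lambda)\ge(g_e+7)\Lambda+1 .
\]
None has been applied by $\sigma$, because $e>f$.

Consider a useful \lit{Take} applied before $\tau$, other than the first one of epoch $e$ to be applied. Just before its application, the queue is not low and $\ell\ge e$. If the \lit{Take} is stale, it uses rank $a\le x_v$. Otherwise $\ell\in\{e,e+1\}$ by~\eqref{eq:stale}, and it uses a rank of at most
\[
a2^{g_e+9}\le a2^{g_\ell+10}\le x_v .
\]
In both cases it removes a small element. The useful \lit{Take}s not applied by $\tau$, over all middle epochs, number at most $P_v(\tau)$. So at least $\sum_{f<e<e^*}(g_e+7)\Lambda-P_v(\tau)$ small elements leave between $\sigma$ and $\tau$.

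\emph{Balance.} The terms $g_e\Lambda$ of the middle epochs cancel, leaving
\[
x_v(\tau)\le a2^{g_f+10}+\sum_{e\text{ boundary}}(g_e+6)\Lambda-r\Lambda+P_v(\tau).
\]
Put $H=m(\tau)+a+2(r+3)\Lambda/K$. For a boundary epoch $e$ we have $m_e+a\le H$. Hence $a2^{g_e}\le2H$, and $(g_e+6)\Lambda\le6\cdot2^{g_e}\Lambda\le H$. Since $2(2^{11}+3)\le K$,
\begin{align*}
x_v(\tau)&\le(2^{11}+3)H-r\Lambda+P_v(\tau)\\
&\le(2^{11}+3)(m(\tau)+a)+3\Lambda+P_v(\tau).
\end{align*}
This is at most $B(m(\tau)+a)+P_v(\tau)$.
\end{proof}

\begin{corollary}\label{cor:many}
At any moment with $nm\ge8p$, at least $nm/(4B(m+a))$ queues have $x_v\ge m/2$.
\end{corollary}

\begin{proof}
We have $\sum_v(x_v-P_v)\ge nm-2p\ge3nm/4$. The queues with $x_v<m/2$ contribute at most $nm/2$ to this sum. Each other queue contributes at most $B(m+a)$.
\end{proof}

\subsection{Endgame}\label{sec:end}

Fix an attempt. Let $\tau$ be the moment at which its first \lit{Now} returns, and let $e$ be the epoch of $\tau$. The \emph{window} of the attempt runs from $\tau$ to the end of epoch $e+1$. By Lemma~\ref{lem:clock}(b), if the attempt completes and is not stale, its \lit{Pop} and all its \lit{Peek}s are applied in the window.

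Call a queue \emph{quiet} if at most $\Lambda$ accesses are pending on it at $\tau$. At most $p/\Lambda\le n/K^2$ queues are not quiet. The next lemma limits the adversary's power to falsify a sample.

\begin{lemma}\label{lem:window}
For every threshold and every quiet queue $v$, throughout the window,
\[
x_v\ge\min(x_v(\tau),a-1)-5\Lambda .
\]
If $m(\tau)\le12\Lambda$, then also $x_v\le x_v(\tau)+15\Lambda$.
\end{lemma}

\begin{proof}
A \lit{Take} removes a small element only when $x_v\ge a$. So only a \lit{Pop} can decrease $\min(x_v,a-1)$, and only by one. At most $\Lambda$ \lit{Pop}s are pending on the queue at $\tau$. By~\eqref{eq:bodies} and (G2), at most $2\Lambda$ are issued to it in each of the two epochs. This proves the lower bound.

If $m(\tau)\le12\Lambda$, then $g_e,g_{e+1}\le1$. By Lemma~\ref{lem:traffic}, at most $\Lambda+7\Lambda+7\Lambda$ small elements arrive in the window.
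\end{proof}

\begin{lemma}\label{lem:rank}
When the \lit{Pop} of a successful attempt is applied, fewer than $k=3A\Delta$ live elements are smaller than its result $y$. Consequently, the execution is $k$-relaxed.
\end{lemma}

\begin{proof}
At most $4\Delta/K$ elements become live during the window. If at most $2A\Delta$ elements are live at $\tau$, the first claim follows, and we set $W=\emptyset$.

Otherwise let $\theta$ be the $(2A\Delta+1)$-th smallest live element at $\tau$, so that $m(\tau)=2a$. Let $W$ be the set of quiet queues with $x_v(\tau)\ge a$. By Corollary~\ref{cor:many},
\[
|W|\ge\frac{n}{6B}-\frac n{K^2}\ge2\varepsilon n .
\]
By Lemma~\ref{lem:window}, each queue in $W$ holds at least $a/2$ small elements throughout the window. By (G6), more than $\varepsilon d$ \lit{Peek}s return a value below $\theta$. The attempt succeeded, so $y<\theta$. At most $2A\Delta+4\Delta/K<k$ small elements are live at any moment of the window, which proves the first claim.

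Linearize an \lit{Insert} when its element becomes live, and a completed \lit{DeleteMin} when its last \lit{Pop} is applied. A finite result $y$ is present at that point. Every element present in this linearization is live, so the first claim gives the second.
\end{proof}

\begin{lemma}\label{lem:rounds}
A prefix in which $I$ operations are invoked contains $O(I)$ rounds and $O(I)$ stale actions, with implied constants independent of $c$.
\end{lemma}

\begin{proof}
We first show that a completed attempt succeeds if it is lucky and not stale. If at most $12\Delta$ elements are live at $\tau$, let $\theta=\infty$ and let $U$ contain all queues. Otherwise let $\theta$ be the $(12\Delta+1)$-th smallest live element, and let $U$ be the set of quiet queues with $x_v(\tau)\ge6\Lambda$. In the second case $m(\tau)=12\Lambda$, so Corollary~\ref{cor:many} gives
\[
|U|\ge\frac{3n}{B(12+A)}-\frac n{K^2}\ge qn ,
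\]
and each queue in $U$ holds a small element throughout the window, by Lemma~\ref{lem:window}. In both cases, the \lit{Pop} of our attempt targets $U$ and returns some $y\le\theta$.

Let $Z$ be the set of queues that are not quiet or have $x_v(\tau)\ge a/4$. Then
\[
|Z|\le\frac n{K^2}+\frac{48n}{A}\le\frac{\varepsilon n}2 .
\]
By Lemma~\ref{lem:window}, any other queue has $x_v<a/4+15\Lambda<a/2$ throughout the window. A \lit{Peek} there returns at least $\theta\ge y$. By (G6), $h\le\varepsilon d$, and the attempt succeeds.

Now let $r$ be the number of \lit{Pop}s issued in the prefix. There are at most $r+I$ rounds, and so at most $KL(r+I)$ spills. By Lemma~\ref{lem:clock}(c), the number of stale actions is at most
\[
\frac{400p\cdot KL(r+I)}{E}\le\frac{400(r+I)}K\le\frac{q(r+I)}4 .
\]
A lucky attempt is either stale or the last attempt of its operation in the prefix. So at most $I+q(r+I)/4$ attempts are lucky. If at least $qr/2$ are lucky, it follows that $r\le(4/q+1)I$. This hypothesis holds when $r\ge d$, by (G6). It also holds when $I\le12\Delta$, since then all attempts are lucky. In the remaining case, $r<d\le12\Delta<I$.
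\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a prefix with $I$ invocations. Every \lit{Put} is the first of its \lit{Place} or follows a stale one. By Lemma~\ref{lem:rounds}, the prefix therefore contains $O(dI)$ queue accesses and $O(dLI)$ cell accesses. The total is $O(cL^2T)$ with an implied constant independent of $c$, which is less than $N$ for large $c$. So the execution is never cut off. By Lemma~\ref{lem:rank}, it is $k$-relaxed with $k=3A\Delta=O(p)$.

It remains to count overlaps. Suppose that $r_i$ queue accesses are issued while the $i$-th queue access is open. By (G5), at most $2r_i/n+d$ of them share its target. At most $p$ queue accesses are open at a time, so $\sum_ir_i$ is at most $p$ times the number of queue accesses. The number of overlapping pairs on queues is thus at most
\[
(2p/n+d)\cdot O(dI)=O(L^3I).
\]
In the same way, the number on cells is at most $(2p/w+d)\cdot O(dLI)=O(L^3I)$. By Lemma~\ref{lem:objects}, the prefix costs $O(L^4I)$.
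\end{proof}

\section{A Lower Bound for Relaxed Priority Queues}

We now show that the SpillQueue could not have been error-free. In this section, words may have any size and support any read-modify-write primitives, provided that each step accesses one word.

\begin{theorem}\label{thm:lower}
Let $k\ge p\ge2$, $t\ge1$, $T\ge2k$ and $0\le\delta\le1/4$. If a $(k,t,\delta,T)$-implementation exists, then
\[
t\ge\frac{p}{7\sqrt k}\qquad\text{or}\qquad\delta\ge\frac14\Bigl(\frac{p}{24kt}\Bigr)^{2t}.
\]
\end{theorem}

\begin{proof}
Assume that $t<p/(7\sqrt k)$, so that $t\le p^2/(48kt)$. For a set $S$ of words, define an adversary $\mathcal A_S$ as follows. It runs threads $2,\dots,p$ one after another, each alone, on insertions of fresh keys. A thread is \emph{caught}, and suspended, when it is about to apply a nontrivial primitive to a word in $S$. This continues until one of three things happens.
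\begin{enumerate}
\item The cost exceeds $2kt$. The adversary stops.
\item All $p-1$ threads are caught. The adversary lets each take its next step, and stops.
\item A total of $k$ insertions have completed. The adversary runs a \lit{DeleteMin} by thread~$1$, alone.
\end{enumerate}
At most $2k$ operations are invoked, so a cost above $2kt$ violates the guarantee. In case~2, if the threads are caught on $D\le p^2/(24kt)$ distinct words, then by convexity the number of stalls is at least
\begin{equation}\label{eq:stalls}
\frac{(p-1)^2}{2D}-\frac{p-1}2\ge3kt-\frac{kt}2>2kt .
\end{equation}

Let the random set $G$ contain each word independently with probability $\gamma=(p/(24kt))^2$. Fix a set $R$ of at most $t$ words, and consider $\mathcal A_{R\cup G}$. This adversary makes at most $2kt+p\le3kt$ membership queries, so in expectation it finds at most $3kt\gamma$ words of $G\setminus R$. With probability at least $3/4$, it finds at most $12kt\gamma=p^2/(48kt)$ of them. In that event $D\le p^2/(24kt)$, and cases~1 and~2 both violate the guarantee. Hence $\mathcal A_{R\cup G}$ reaches case~3 with probability at least $3/4-\delta\ge1/2$.

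Let $\omega$ be the random tape of thread~$1$. Call $\omega$ \emph{fast} if, with this tape, a \lit{DeleteMin} run alone from the initial configuration returns $\infty$ within $t$ steps. The guarantee implies that $\omega$ is fast with probability at least $1/2$. For a fast tape, let $R(\omega)$ be the set of words accessed in that run.

Now run $\mathcal A_G$. Given a fast $\omega$, we have $R(\omega)\subseteq G$ with probability at least $\gamma^t$. Conditioned on this, $G$ is distributed as the union of $R(\omega)$ with an unconditioned copy of $G$. The insertions do not depend on $\omega$, so case~3 is then reached with probability at least $1/2$. At that point no word of $R(\omega)$ has changed. Thread~$1$ repeats its run and returns $\infty$, although $k$ insertions have completed and nothing has been deleted. Therefore $\delta\ge\gamma^t/4$.
\end{proof}

For $\delta=0$, which covers deterministic algorithms, the theorem gives $k\ge p^2/(49t^2)$. With $T=2p^2$ and polylogarithmic $t$, the rank bound must thus be $p^2/\operatorname{polylog}p$ or more. For the same $T$ and $\delta=1/p$, Theorem~\ref{thm:main} gives rank $O(p)$ at cost $O(\log^4p)$. When $k=O(p)$ and $\delta>0$, Theorem~\ref{thm:lower} gives
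\[
t=\Omega\Bigl(\min\Bigl\{\sqrt p,\ \frac{\log(1/\delta)}{\log\log(1/\delta)}\Bigr\}\Bigr).
\]

\paragraph{Discussion.} For implementations that are $k$-relaxed in every execution, the cost is not just a start-up effect, and does not rely on the answer ``empty''. Let $1\le t<p/(7\sqrt k)$, and take any configuration with no operation in progress. If every solo \lit{DeleteMin} by thread~$1$ takes more than $t$ steps, run one. Otherwise fix a possible run of at most $t$ steps, with word set $R$, and run $\mathcal A_R$ with keys below all earlier ones. Case~3 is impossible, because the fixed run could follow it and would skip $k$ smaller elements. By~\eqref{eq:stalls}, at most $2k$ operations then cost more than $2kt$. The adversary can finish these operations and repeat, sustaining amortized cost $t$ for as long as smaller keys are available.

\section{Application to Relaxed Queues and Stacks}

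A FIFO queue is \emph{$k$-relaxed} if each removal skips fewer than $k$ older elements, and reports emptiness only when fewer than $k$ are present. For a stack, replace ``older'' by ``newer''. Theorem~\ref{thm:lower} holds for both, since its proof uses only the condition on emptiness. The upper bound carries over as well.

\begin{corollary}\label{cor:fifo}
Relaxed FIFO queues and stacks have implementations with the guarantees of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
If $p<\Lambda$, use one exact object, built as in Lemma~\ref{lem:objects}. Otherwise begin the body of the insertion of $y$ with $s_y\gets\lit{Now}()$. Give $y$ the key $s_y$ for a queue and $-s_y$ for a stack. The analysis is unchanged, since it places no restriction on how a key is chosen before its element becomes live.

By Lemma~\ref{lem:clock}(a), and because $M$ grows in unit increments, there is a moment during this call at which $s_y\le M\le s_y+11$. Linearize the insertion there. Suppose that the removal of $y$ skips $z$. Fewer than $k$ such $z$ are live and have smaller keys, by Lemma~\ref{lem:rank}, and at most $p$ are not yet live. This also covers the answer ``empty''.

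Any other $z$ is linearized while $s_y\le M\le s_y+11$. For a queue, this is because $s_z\ge s_y$ and $z$ precedes $y$. For a stack, it is because $s_z\le s_y$ and $z$ follows $y$. By Lemma~\ref{lem:clock}(b) and $\mu\le M+1$, fewer than $E$ spills are issued in this period, so it meets at most two epochs. By~\eqref{eq:bodies}, there are at most $4\Delta/K=O(p)$ such elements.
\end{proof}

\section{Conclusions and Future Work}

Against an adversary that controls keys and schedule with full knowledge of the past, a priority queue can have rank $O(p)$ with high probability, at polylogarithmic amortized cost, over polynomially many operations. No worst-case relaxation comes close at that cost. In this model, probabilistic specifications of the kind advocated in~\cite{ABKLN} are therefore strictly more powerful than deterministic ones.

Three questions remain. The optimal cost for rank $O(p)$ and polynomially small error lies between $\log p/\log\log p$ and $\log^4p$. We bound neither the cost of an individual operation nor the time for which a particular small element can be passed over. Finally, it would be useful to know whether a few spills per operation protect practical MultiQueues against unfavorable inputs.

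\end{document}
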